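# A Tight Exponential Lower Bound for Pure Dynamic Programming in the Component Retrieval Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a component type occupies several feeder slots of a placement machine, a slot has to be chosen for every placement. Crama, Flippo, van de Klundert, and Spieksma (1996) modeled this component retrieval problem by a PERT/CPM network. They showed that a simple forward recursion fails, and they solved the problem in polynomial time by a dynamic program that subtracts and branches on signs. We prove that some such feature is indispensable. Every recursion that computes the exact optimal makespan from the arc lengths by minima, maxima, and additions needs at least one addition per retrieval plan. With $n$ components and $m\ge2$ slots for each, this means $m^n$ additions, so complete enumeration is optimal among such recursions up to a constant factor. The bound persists when addition is replaced by arbitrary differentiable nondecreasing operations.

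The same phenomenon occurs when the inputs are the activity durations of a machine with a linear rack. For a sequence of $2k+1$ components in which every second one has two slots, $2^{k-2}$ additions are necessary and $O(2^k)$ operations suffice. Exactness is essential: if multiplication by positive constants is allowed, a recursion of size polynomial in $n$, $m$, and $1/\varepsilon$ comes within a factor $1+\varepsilon$ of the optimum.

**Key Words:** PCB assembly, component retrieval, dynamic programming, lower bounds, tropical circuits

## 1. Introduction

Production planning for printed circuit board assembly is commonly split into subproblems. One of these remains after the placement sequence and the feeder assignment have been fixed: if a component type is available in several slots, a slot must be chosen for each placement so as to minimize the makespan. This is the *component retrieval problem* (CRP).

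Bard, Clayton, and Feo (1994) proposed a forward recursion for the CRP. Crama et al. (1996) refuted it by an example, which they took as an indication that dynamic programming needs a superlinear number of states. They then gave a considerably more elaborate algorithm, running in $O(m^3n^2)$ time for $n$ components with at most $m$ slots each. That algorithm subtracts data and tests the signs of the resulting labels.

Their example leaves open whether an ordinary recursion would work if its states were better chosen. One might index states by tuples of slots, work from both ends, or split the sequence recursively. In this paper, we show that no choice of states helps as long as the recursion is *pure*, that is, uses only minimization, maximization, and addition. Although the CRP is polynomially solvable, an exact pure recursion needs as many additions as there are feasible solutions. The result is unconditional.

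Section 2 recalls the network model. Section 3 defines the class of recursions, which is somewhat wider than the pure ones, and discusses earlier lower bounds. In section 4, we develop a method for proving lower bounds when minimization and maximization occur together. It is applied in section 5, first to the network model with its arc lengths as inputs (Theorem 1) and then to a machine with a linear rack and at most two slots per type (Theorem 2). Both bounds concern recursions that return the exact optimal value, with no limit on the precision of the data. Section 6 shows that approximation is easy once scaling by constants is allowed. We end with a short summary.

## 2. The component retrieval problem

The model in this section is due to Crama et al. (1996). A machine of the Fuji CP type has a rack of feeders, a table carrying the board, and a carousel. In cycle $i=1,\dots,n$, it grips one component in time $\Delta g_i$ and places another in time $\Delta p_i$. The rack can move once the grip is over, the table once the placement is over, and the carousel once both are over. These moves take $\Delta m(u,v)$, $\Delta t_i$, and $\Delta c_i$ time units, where $u$ and $v$ are the slots used in cycles $i$ and $i+1$. The next grip waits for the rack and the carousel. The next placement waits for the table and the carousel.

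**Definition 1 (CRP):** Let $G_i$ be a nonempty set of *grip nodes*, one for each slot available in cycle $i$. The graph $D$ has layers $\{p_0\}$, $\{p_1\}\cup G_1,\dots,\{p_n\}\cup G_n$, $\{p_{n+1}\}$, and an arc from every node to every node of the next layer. Arc lengths $d$ are *admissible* if they are nonnegative and
$$d(u,p_{i+1})+d(p_i,v)\le d(u,v)+d(p_i,p_{i+1})\qquad(u\in G_i,\ v\in G_{i+1},\ 1\le i<n).\tag{1}$$
A *selection* $S$, or retrieval plan, consists of one node from each $G_i$. The subgraph induced by $S$ and the *place nodes* $p_0,\dots,p_{n+1}$ is denoted by $D(S)$. The optimal makespan $L^*(d)$ is the minimum, over all $S$, of the length of a longest path from $p_0$ to $p_{n+1}$ in $D(S)$.

We call $(p_0,p_1,\dots,p_{n+1})$ the *place path*. We write $m=\max_i|G_i|$, and $N=\prod_i|G_i|$ for the number of selections. The machine gives rise to the admissible lengths of table 1.

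*Table 1.* Arc lengths of the machine ($1\le i<n$, $u\in G_i$, $v\in G_{i+1}$, $w\in G_n$).

| Arc | Length |
|---|---|
| $(u,v)$ | $\Delta g_i+\max\{\Delta c_i,\Delta m(u,v)\}$ |
| $(p_i,p_{i+1})$ | $\Delta p_i+\max\{\Delta c_i,\Delta t_i\}$ |
| $(u,p_{i+1})$ | $\Delta g_i+\Delta c_i$ |
| $(p_i,v)$ | $\Delta p_i+\Delta c_i$ |
| arcs leaving $p_0$ | $0$ |
| $(w,p_{n+1})$ | $\Delta g_n$ |
| $(p_n,p_{n+1})$ | $\Delta p_n$ |

## 3. Dynamic programming without branching

Once $n$ and the sets $G_i$ are fixed, the equations of a dynamic program can be listed in the order of their evaluation. We consider lists of the following kind.

**Definition 2 (Monotone recursion):** A *monotone recursion* is a finite sequence of *states*. Each state is

1. an input or a real constant,
2. the minimum or the maximum of some earlier states, or
3. an *arithmetic step* $\psi(f_1,\dots,f_r)$, where $f_1,\dots,f_r$ are earlier states and $\psi$ is differentiable and nondecreasing in each argument, on an open set containing all argument values that occur.

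The last state is the *output*. The *size* is the total number of arguments of all states. The recursion is *pure* if every arithmetic step is the addition of two states.

Weighted sums, products of positive quantities, and exponentials are all arithmetic steps. Nothing is assumed about the meaning of the states or about the order in which the layers are examined. Subtraction of states and data-dependent case distinctions are excluded.

Two pure recursions are worth keeping in mind. The first is the recursion of size $O(m^2n)$ that Crama et al. (1996) describe for a machine whose grip and place activities must start simultaneously. By their Theorem 1, its value lies between the optimal makespan of the unrestricted machine and twice that makespan.

The second is complete enumeration. For a partial selection $\sigma$ ending in $u\in G_i$, let $\alpha(\sigma)$ and $\beta(\sigma)$ be the longest path lengths from $p_0$ to $u$ and to $p_i$. For $v\in G_{i+1}$,
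$$\begin{aligned}\alpha(\sigma,v)&=\max\{\alpha(\sigma)+d(u,v),\ \beta(\sigma)+d(p_i,v)\},\\ \beta(\sigma,v)&=\max\{\alpha(\sigma)+d(u,p_{i+1}),\ \beta(\sigma)+d(p_i,p_{i+1})\}.\end{aligned}\tag{2}$$
One more step of this form gives the makespan of each selection, and a final minimum gives $L^*(d)$. The size is proportional to the number of partial selections, which is below $2N$ if every $G_i$ has at least two nodes.

Lower bounds for pure recursions, also called tropical circuits, have a substantial literature (see Jerrum and Snir 1982 and Jukna 2023). Kluk and Nederlof (2025) treat problems on graphs of small pathwidth, while Hertrich and Loho (2024) and Hertrich and Stargalla (2026) admit positive weights. The bounds of these articles concern recursions that use only one of the operations min and max. Such a recursion computes a concave or a convex function, so it cannot express $L^*$ in general. Admitting both operations makes a real difference. Minimum spanning trees need exponential size with min and $+$ (Jukna and Seiwert 2019), but only cubic size when max is available as well (Jukna and Seiwert 2020).

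For recursions with both operations, the superpolynomial bounds known to us are inherited from monotone Boolean circuits or from the monotone real circuits of Pudlák (1997), and they hold already for 0–1 data. We shall see in section 6 that the CRP is easy on such data. A different argument is therefore needed.

## 4. Properties of monotone recursions

Our argument starts from a symmetry. The makespan does not change if the same amount is added to all arcs entering a grip node and subtracted from all arcs leaving it. Individual arc lengths do change. Somewhere in the recursion, then, quantities that depend on this amount must be combined into one that does not. We will show that one such combination can serve only very few selections.

This section develops the argument in general terms. Fix a monotone recursion and a set $X$ of its inputs. The other inputs are frozen and treated as constants. Suppose we have a point $x^\circ\in\mathbb R^X$, a convex cone $Z\subseteq\mathbb R^X$, a linear subspace $\Gamma\subseteq Z$, and a function $\Phi:\mathbb R^X\to\mathbb R$ with the following properties.

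**P1:** $\Phi(\lambda z+\gamma)=\lambda\Phi(z)$ for all $z\in\mathbb R^X$, $\lambda\ge0$, and $\gamma\in\Gamma$.

**P2:** For some $c$ and some $\delta>0$, the output at $x^\circ+z$ equals $c+\Phi(z)$ whenever $z\in Z$ and $\|z\|<\delta$.

**P3:** No coordinate vanishes identically on $\Gamma$.

### 4.1. A normal form

**Definition 3 (Terms):** A monotone recursion is *homogeneous* if its constants are zero and its arithmetic steps are sums $\sum_j\lambda_jf_j$ with constant weights $\lambda_j>0$. The *terms* of its states are defined as follows. An input or a constant is its own only term. The terms of a minimum or maximum are the terms of its arguments. The terms of $\sum_j\lambda_jf_j$ are the expressions $\sum_j\lambda_jM_j$, where $M_j$ is a term of $f_j$.

Each state has finitely many terms, and each term is a linear form with nonnegative coefficients. The *support* of a term is the set of inputs with a positive coefficient.

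The next lemma plays the role that the extraction of homogeneous parts plays in Jerrum and Snir (1982).

**Lemma 1:** There is a homogeneous recursion, with no more arithmetic steps than the given one, such that

1. its output equals $\Phi$ on $Z$, and
2. every state coincides on $\Gamma$ with each of its terms.

*Proof.* Start with $U=\{x^\circ+\gamma:\gamma\in\Gamma,\ \|\gamma\|<\delta\}$. All states are continuous on $U$. Consider the pairs of states one by one. If the two states are not identical on $U$, replace $U$ by a nonempty relatively open subset on which they differ everywhere. At the end, choose $y\in U$. Any two states that are equal at $y$ are equal throughout $U$.

Replace each state $f$ by a state $f'$ as follows.

- Inputs in $X$ are kept, and constants become zero.
- A minimum or maximum is taken only over the arguments that attain it at $y$.
- An arithmetic step $\psi(f_1,\dots,f_r)$ becomes $\sum_j\lambda_jf'_j$, where $\lambda_j\ge0$ is the $j$th partial derivative of $\psi$ at $(f_1(y),\dots,f_r(y))$. Arguments of weight zero are dropped, and an empty sum is the constant zero.

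The new recursion is homogeneous. By induction over the states, for every $z\in Z$,
$$f(y+\eta z)=f(y)+\eta f'(z)+o(\eta)\qquad(\eta\downarrow0).\tag{3}$$
For an arithmetic step, this is the chain rule. For a minimum or maximum, an argument that does not attain it at $y$ does not attain it for small $\eta$ either.

By P1 and P2, the output at $y+\eta z$ is $c+\eta\Phi(z)$ for small $\eta\ge0$. Together with (3), this proves statement 1.

If $g$ is a retained argument of a minimum or maximum $f$, then $f=g$ on $U$. Hence $f'=g'$ on $\Gamma$, by (3). Statement 2 now follows by induction, since it is immediate for inputs and constants and is preserved by sums. ■

From now on, "state" and "term" refer to the recursion of Lemma 1. Every state is linear on $\Gamma$. We call a state *neutral* if it vanishes on $\Gamma$. The output is neutral by P1, and no input in $X$ is neutral by P3.

### 4.2. Critical sums

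We now compare the recursion at two points. The walk through minima and maxima in the next proof is the one used by Karchmer and Wigderson (1990) for Boolean circuits.

**Lemma 2:** For every state $f$ and all $a,b\in\mathbb R^X$, some term $M$ of $f$ satisfies $M(a)\ge f(a)$ and $M(b)\le f(b)$.

*Proof.* We use induction. The claim is trivial for inputs and constants. For a minimum, take an argument that attains it at $b$. For a maximum, take one that attains it at $a$. In either case this argument $g$ satisfies $g(a)\ge f(a)$ and $g(b)\le f(b)$, so a suitable term of $g$ is suitable for $f$. For a sum, combine suitable terms of the arguments. ■

**Definition 4 (Critical sum):** A sum $h$ is *critical for* $(a,b)$ if $h$ is neutral, some argument of $h$ is not neutral, and $h(a)>0=h(b)$.

**Lemma 3:** If $a,b\in Z$, $b\ge0$, and $\Phi(a)>0=\Phi(b)$, then some sum is critical for $(a,b)$.

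*Proof.* Let $h$ be the first neutral state with $h(a)>0=h(b)$. It exists because the output has these properties. It is neither a constant nor an input. Observe that all states are nonnegative at $b$.

Suppose $h$ is a minimum or maximum. Its arguments are neutral by Lemma 1. The argument chosen in the proof of Lemma 2 is positive at $a$ and zero at $b$, contradicting the choice of $h$.

So $h$ is a sum. All its arguments vanish at $b$, and one of them is positive at $a$. By the choice of $h$, that argument is not neutral. ■

Finally, fix a number $W>0$ with the following property.

**P4:** Let $z\in\mathbb R^X$ have all coordinates at most $2$. If a term $M$ satisfies $M(z)>0$, then $z_e>2-W$ for every $e$ in the support of $M$.

Such a $W$ exists because there are finitely many terms. Indeed, suppose $M$ has coefficient sum $C$ and smallest positive coefficient $\mu$. If $z_e\le 2-W$ somewhere on its support, then $M(z)\le2C-\mu W$, which is negative for large $W$.

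## 5. Lower bounds for the CRP

We associate a pair $(a_S,b_S)$ with every selection $S$ and show that different selections can rarely share a critical sum. This is a fooling set argument, as used in communication complexity (see Kushilevitz and Nisan 1997). The network model is treated first, since the construction is simpler there.

For a real function $\pi$ on the nodes, called a *potential*, let $\partial\pi$ be the vector with entry $\pi(v)-\pi(u)$ on arc $(u,v)$. Let $1_v$ be the potential that equals $1$ at $v$ and $0$ elsewhere. When the inputs correspond to arcs, we read the coefficients of a term $M$ as a flow. Then $M(\partial1_v)$ is the inflow at $v$ minus the outflow.

### 5.1. The network model

**Theorem 1:** Every monotone recursion that computes $L^*(d)$ from the arc lengths, for all admissible $d$, has at least $N=\prod_i|G_i|$ arithmetic steps. For any $\delta>0$, this remains true if correctness is required only when the arcs of the place path have length $1$ and all other lengths are real numbers within $\delta$ of $1$. If $|G_i|\ge2$ for all $i$, a pure recursion of size $O(N)$ exists.

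*Proof.* The last statement follows from (2). We prove the lower bound in three steps.

*1. The setting.* Let $X$ be the set of arcs with at least one grip endpoint. Freeze the other lengths at $1$, and let $x^\circ$ be the all-ones vector. Let $Z$ consist of all $z\in\mathbb R^X$ with
$$z(u,p_{i+1})+z(p_i,v)\le z(u,v)\qquad(u\in G_i,\ v\in G_{i+1},\ 1\le i<n).\tag{4}$$
Let $\Gamma$ be spanned by the vectors $\partial1_v$ for all grip nodes $v$. These satisfy (4) with equality, so $\Gamma\subseteq Z$.

Define $\Phi(z)$ like $L^*$, using the lengths $z$ on $X$ and length $0$ on the place path. Adding a vector of $\Gamma$ changes the length of no path from $p_0$ to $p_{n+1}$, which gives P1. All these paths have $n+1$ arcs, and $x^\circ+z$ is admissible for small $z\in Z$. This gives P2 with $c=n+1$. Property P3 is clear. Hence section 4 applies.

*2. The test points.* Let $S=\{s_1,\dots,s_n\}$ with $s_i\in G_i$, and let $Q_S$ be the path $(p_0,s_1,\dots,s_n,p_{n+1})$.

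Define $b_S(e)$ as the number of endpoints of $e$ that are grip nodes outside $S$. Then (4) holds with equality. Moreover, $b_S\ge0$, and $b_S$ vanishes precisely on the arcs that lie in $D(S)$. Thus $\Phi(b_S)=0$.

Call an arc *closed for* $S$ if it has exactly one endpoint in $S$ and does not lie on $Q_S$. Call all other arcs *open*. The only open arcs at a node of $S$ are the two arcs of $Q_S$ at that node. Define $a_S(e)$ as the number of grip endpoints of $e$, decreased by $W$ if $e$ is closed.

To check (4) for $a_S$, suppose that $t$ of the nodes $u,v$ belong to $S$. The left-hand side is $2-tW$. The right-hand side is $2-W$ if $t=1$ and $2$ otherwise. So $a_S\in Z$.

Under $a_S$, the path $Q_S$ has positive length. Any other selection contains a node $v\notin S$, say in layer $i$. Replacing $p_i$ by $v$ in the place path gives a path of length $2$ for that selection. Therefore $\Phi(a_S)>0$. By Lemma 3, some sum is critical for $(a_S,b_S)$.

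*3. No sum is critical for two selections.* Suppose $h$ is critical for both $(a_S,b_S)$ and $(a_T,b_T)$. Some argument of $h$ is not neutral, so it is nonzero at $\partial1_v$ for some grip node $v$. By Lemma 1, every term of that argument has an arc at $v$ in its support. Coefficients are nonnegative, so the same holds for every term of $h$.

Since $h(b_S)=0$, some term of $h$ is supported in $D(S)$. It follows that $v\in S$.

By Lemma 2, $h$ has a term $M$ with $M(a_S)>0$ and $M(b_T)\le0$. The support of $M$ lies in $D(T)$, and by P4 it contains only arcs that are open for $S$. Since $h$ is neutral, the flow $M$ is conserved at every grip node. It is positive on some arc at $v$, and hence on both arcs of $Q_S$ at $v$. Repeating this reasoning in both directions shows that it is positive on all of $Q_S$. Thus $Q_S$ lies in $D(T)$, and $S=T$.

The $N$ selections therefore have $N$ distinct critical sums. By Lemma 1, the original recursion has at least $N$ arithmetic steps. ■

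For $|G_1|=\dots=|G_n|=2$, the theorem gives a bound of $2^n$ for a polynomially computable function of $9n-3$ inputs. Because the place path is frozen, the bound also covers recursions that use arbitrary precomputed functions of its arc lengths. In particular, subtracting lengths of segments of the place path does not help.

### 5.2. The placement machine

The proof above lets the arcs between grip and place nodes depend on the slot, which table 1 does not permit. It also ignores the geometry of the rack. We now remove both liberties.

The inputs in this subsection are the durations $\Delta g_i,\Delta p_i,\Delta c_i,\Delta t_i$, and $\Delta m(u,v)$ for $u\in G_i$, $v\in G_{i+1}$. The rack is *linear* if the slots are points on a line and $\Delta m(u,v)$ is the distance between $u$ and $v$.

**Theorem 2:** Let $n=2k+1$ with $k\ge1$. Let the components be of distinct types, with one slot in each odd cycle and two slots in each even cycle. Every monotone recursion that computes the optimal makespan from the durations, for all nonnegative durations and all linear racks, has at least $2^{k-2}$ arithmetic steps. A pure recursion of size $O(2^k)$ exists.

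*Proof.* The upper bound follows from table 1 and (2). The lower bound takes four steps.

*1. A base instance.* Write $G_{2j+1}=\{o_j\}$ for $0\le j\le k$, and $G_{2j}=\{\ell_j,r_j\}$ for $1\le j\le k$. Put the slots at the positions in table 2, which are all distinct. Set $\Delta g_i=\Delta c_i=1$ and $\Delta t_i=3$ throughout. Set $\Delta p_i=3$, except that $\Delta p_1=\Delta p_n=2$.

*Table 2.* Positions and event times in the base instance.

| Node | Range | Position | Event time |
|---|---|---|---|
| $o_j$ | $0\le j\le k$ | $6j$ | $12j$ |
| $\ell_j$ | $1\le j\le k$ | $6j-8$ | $12j-9$ |
| $r_j$ | $1\le j\le k$ | $6j+2$ | $12j-3$ |
| $p_0,\ p_1$ | | | $0$ |
| $p_{2j}$ | $1\le j\le k$ | | $12j-7$ |
| $p_{2j+1}$ | $1\le j\le k$ | | $12j-1$ |
| $p_{n+1}$ | | | $12k+1$ |

Call an arc *tight* if its length equals the difference between the event times of its ends. Substitution in table 1 shows that the tight arcs are those of the place path, the arcs $(p_0,o_0)$ and $(o_k,p_{n+1})$, and the following six arcs for each $j=1,\dots,k$:
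$$(o_{j-1},\ell_j),\quad(\ell_j,o_j),\quad(o_{j-1},r_j),\quad(r_j,o_j),\quad(p_{2j-1},\ell_j),\quad(r_j,p_{2j+1}).\tag{5}$$
We call (5) *block* $j$. Its first four arcs are *rack arcs*, the fifth is its *entry*, and the sixth is its *exit*.

The remaining arcs are shorter than the corresponding time difference. The gap is $3$ for $(o_{j-1},p_{2j})$ and $(p_{2j},o_j)$, and $6$ for $(p_{2j-1},r_j)$ and $(\ell_j,p_{2j+1})$. Let $H(S)$ consist of the tight arcs of $D(S)$. Every selection has makespan $12k+1$. After a small perturbation of the data, its longest paths still lie in $H(S)$.

*2. The setting.* We vary the rack times and the carousel times, and freeze all other durations. Near the base instance, carousel times are smaller than rack and table times. Hence each variable duration affects exactly one tight arc. A rack time affects its rack arc, $\Delta c_{2j-1}$ affects the entry of block $j$, and $\Delta c_{2j}$ affects its exit. We may thus identify $X$ with the set of arcs (5).

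Let $x^\circ$ be the base instance. Let $\Phi(z)$ be the minimum over $S$ of the longest path length from $p_0$ to $p_{n+1}$ in $H(S)$, using lengths $z$ on $X$ and $0$ elsewhere. Let $Z$ be the subspace defined by
$$z(\ell_j,o_j)-z(o_{j-1},\ell_j)=z(o_{j-1},r_j)-z(r_j,o_j)\qquad(1\le j\le k).\tag{6}$$

Every small $z\in Z$ is realized by a linear rack. To see this, increase the gap between $o_{j-1}$ and $o_j$ by the common value in (6). Then put $\ell_j$ at distance $2+z(o_{j-1},\ell_j)$ to the left of $o_{j-1}$, and put $r_j$ at distance $2+z(r_j,o_j)$ to the right of $o_j$. Therefore P2 holds with $c=12k+1$.

Call the grip nodes other than $o_0$ and $o_k$ *inner* nodes. All tight arcs at inner nodes belong to $X$. Consequently,
$$\Phi(z+\partial\pi)=\Phi(z)\quad\text{for every potential }\pi\text{ supported on inner nodes.}\tag{7}$$
Let $\Gamma$ be spanned by the vectors $\partial\rho_j$ and $\partial\omega_j$, where
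$$\rho_j=1_{\ell_j}-1_{r_j}\quad(1\le j\le k),\qquad \omega_j=1_{r_j}+1_{o_j}+1_{\ell_{j+1}}\quad(1\le j<k).$$
These vectors satisfy (6), so $\Gamma\subseteq Z$. Property P1 follows from (7). Property P3 holds because $\partial\rho_j$ is nonzero on every arc of block $j$. Hence section 4 applies.

We need the following observation.

$(*)$ *A term of a neutral state that is supported in some $H(T)$ is conserved at every inner node.*

Indeed, such a term vanishes at $\partial\rho_j$, so its net inflows at $\ell_j$ and $r_j$ are equal. One of these nodes is not in $T$ and carries no flow, so both net inflows are zero. The term also vanishes at $\partial\omega_j$, so the net inflow at $o_j$ is zero for $1\le j<k$.

*3. The test points.* Fix a selection $S$. Let $b_S$ be $0$ on the arcs of $X$ that lie in $H(S)$ and $1$ on the others. Then $b_S\in Z$ and $\Phi(b_S)=0$.

In each block, two arcs are *closed for* $S$:

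- if $\ell_j\in S$, the entry and the arc $(r_j,o_j)$;
- if $r_j\in S$, the exit and the arc $(o_{j-1},\ell_j)$.

Let $\tilde a_S$ be $1-W$ on closed arcs and $1$ on the other arcs of $X$. Adding a multiple of $\partial1_{\ell_j}$ changes the left-hand side of the $j$th equation in (6) by any desired amount and affects nothing else in (6). So there is a potential $\pi$, supported on $\ell_1,\dots,\ell_k$, with $a_S:=\tilde a_S+\partial\pi\in Z$.

We claim that $\Phi(a_S)>0$. By (7), it suffices to find, in every $H(T)$, a path from $p_0$ to $p_{n+1}$ that meets $X$ and has no arc closed for $S$.

Give each block in which $T$ differs from $S$ the label $\ell$ or $r$, according to the node chosen by $T$. Add a dummy block $0$ labeled $\ell$ and a dummy block $k+1$ labeled $r$. There are blocks $i<j$, labeled $\ell$ and $r$ respectively, with no labeled block between them. The path has three parts.

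- It follows the place path to $p_{2i-1}$ and passes through $\ell_i$ to $o_i$. If $i=0$, it uses $(p_0,o_0)$ instead.
- It runs from $o_i$ to $o_{j-1}$ through the grip nodes common to $S$ and $T$.
- It passes through $r_j$ to $p_{2j+1}$ and follows the place path to the end. If $j=k+1$, it uses $(o_k,p_{n+1})$ instead.

This path meets $X$ and has no closed arc, which proves the claim. By Lemma 3, some sum is critical for $(a_S,b_S)$.

*4. A sum is critical for at most four selections.* Let $h$ be critical for some selection. One of its arguments is nonzero at some $\partial\rho_j$ or $\partial\omega_j$. As in Theorem 1, there is therefore a set $J$ of at most two consecutive blocks that meets the support of every term of $h$.

It suffices to show that $h$ cannot be critical for two distinct selections $S$ and $T$ that agree on $J$. Suppose it is. There are two cases, and in each we use the freedom to interchange $S$ and $T$.

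- (a) The selections differ in a block after $J$. Let $i$ be the first such block, and assume $r_i\in S$ and $\ell_i\in T$.
- (b) They differ only in blocks before $J$. Let $i$ be the last such block, and assume $\ell_i\in S$ and $r_i\in T$.

By Lemma 2, $h$ has a term $M$ with $M(a_S)>0$ and $M(b_T)\le0$. It is supported in $H(T)$, so by $(*)$ it is conserved at all inner nodes. Hence $M(\tilde a_S)=M(a_S)>0$. By P4, no arc closed for $S$ carries flow.

In a block where $S$ and $T$ agree, the only arcs of $H(T)$ that are not closed for $S$ are the two rack arcs at the selected node. Some block of $J$ carries flow. By conservation, this flow continues along the common grip nodes, in both directions, for as long as the selections agree.

In case (a), it enters the inner node $o_{i-1}$. The only arc of $H(T)$ leaving that node is $(o_{i-1},\ell_i)$, which is closed for $S$. In case (b), it leaves the inner node $o_i$. The only arc of $H(T)$ entering that node is $(r_i,o_i)$, which is closed for $S$. Both cases contradict conservation.

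The $2^k$ selections thus require at least $2^{k-2}$ critical sums, and Lemma 1 completes the proof. ■

**Remark:** For pure recursions, the bounds $N$ and $2^{k-2}$ also hold when correctness is required only on all instances with integer data, including integer slot positions in Theorem 2. Let $f$ be the output, and let $f^\circ$ be the output after all constants are set to zero. Then $f-f^\circ$ is bounded and $f^\circ$ is positively homogeneous, so $f^\circ(x)=\lim_{\lambda\to\infty}f(\lambda x)/\lambda$. The optimal makespan is positively homogeneous too. Hence $f^\circ$ is correct on integer data, on rational data by scaling, and on real data by continuity. This argument uses integers of unbounded size.

### 5.3. Example

Let $n=3$, $|G_1|=|G_3|=m$, and $G_2=\{v\}$. For a choice $u\in G_1$, let $\alpha_u$ and $\beta_u$ be the longest path lengths from $p_0$ to $v$ and to $p_2$. For a choice $w\in G_3$, let $\alpha'_w$ and $\beta'_w$ be the longest path lengths from $v$ and from $p_2$ to $p_4$. These $4m$ numbers can be computed with $O(m)$ additions, and
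$$L^*(d)=\min_{u\in G_1,\ w\in G_3}\ \max\{\alpha_u+\alpha'_w,\ \beta_u+\beta'_w\}.\tag{8}$$
If either expression in the maximum were absent, the two sides could be minimized separately and joined by a single addition. With both present, Theorem 1 shows that a pure recursion needs $m^2$ additions in total. The two sides of a layer thus cannot be optimized separately, even when that layer offers no choice at all.

## 6. An approximate recursion of polynomial size

The pure recursion of Crama et al. (1996) mentioned in section 3 is accurate within a factor $2$. By Theorem 2, no monotone recursion of polynomial size attains the factor $1$. We now show that every factor above $1$ can be attained. The construction is the familiar rounding technique for approximation schemes (see Ibarra and Kim 1975), arranged so that the recursion itself never rounds.

**Theorem 3:** For $0<\varepsilon\le1$, there is a monotone recursion of size $O(m^2n^5/\varepsilon^4)$ whose output lies between $L^*(d)$ and $(1+\varepsilon)L^*(d)$ for all admissible $d$. Its only arithmetic steps multiply an input by a positive constant.

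*Proof.* Let $q=\lceil(n+1)/\varepsilon\rceil$ and $K=q+n+1$. A *timetable* consists of a selection $S$ and integers $\tau(v)$ on the nodes of $D(S)$, increasing strictly along every arc, with $\tau(p_0)=0$ and $\tau(p_{n+1})=K$. Its *cost* is
$$C=\max_{(u,v)\text{ in }D(S)}\ \frac{K}{\tau(v)-\tau(u)}\,d(u,v).$$
Summing $d(u,v)\le C(\tau(v)-\tau(u))/K$ along a longest path gives $C\ge L^*(d)$.

Conversely, let $S$ be optimal. If $L^*(d)=0$, every timetable for $S$ has cost zero. Otherwise, let $t(v)$ be the longest path length from $p_0$ to $v$ in $D(S)$, and put
$$\tau(v)=\lfloor q\,t(v)/L^*(d)\rfloor+i\qquad\text{for }v\text{ in layer }i.$$
Every arc of $D(S)$ satisfies $\tau(v)-\tau(u)>q\,d(u,v)/L^*(d)\ge0$. So this is a timetable, and its cost is at most $KL^*(d)/q\le(1+\varepsilon)L^*(d)$.

The minimum cost of a timetable is a bottleneck path value. In layer $i$, introduce a state for each triple $(u,\tau(u),\tau(p_i))$, with $u\in G_i$, that occurs in some timetable. Its value is the minimum, over the compatible triples of the preceding layer, of the maximum of that triple's value and the scaled lengths of the four connecting arcs. The first and last layers are treated likewise, with two arcs each. The total size is $O(nm^2K^4)$. ■

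For integer lengths at most $B\ge1$, take $\varepsilon=1/(2(n+1)B)$. Rounding the output down then gives $L^*(d)$ exactly. Rounding down is nondecreasing, so the CRP has monotone real circuits of polynomial size on polynomially bounded integer data. This is why the results of section 5 cannot be derived from circuit lower bounds for 0–1 arc lengths.

## 7. Conclusions

For the network model of the component retrieval problem with at least two slots per component, the smallest exact pure recursion has size proportional to the number of retrieval plans. The same holds for a machine with a linear rack when components with one and two slots alternate. Differentiable nondecreasing operations do not reduce this size. The superlinear growth anticipated by Crama et al. (1996) is thus exponential for such recursions, and their polynomial algorithm could not have been written in this form.

The bounds do not cover recursions that subtract states. With subtraction, linear optimization over families of integral polytopes has circuits of polynomial size whenever it can be done in polynomial time ("Virtual Extended Formulations" 2026), so we do not expect an exponential bound there. A question that remains is how the size of a $(1+\varepsilon)$-approximate monotone recursion must depend on $\varepsilon$.
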